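\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nsens}{N_\text{\normalfont sen}}
\newcommand{\Nest}{N_\text{\normalfont est}}
\newcommand{\xc}{\hat{x}_\mathrm{c}}
\newcommand{\mc}{m_\mathrm{c}}
\newcommand{\rc}{\rho_\mathrm{c}}
\newcommand{\ec}{\epsilon_\mathrm{c}}
\newcommand{\At}{\tilde{A}}
\newcommand{\emax}{e^{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Event-based State Estimation:\\ A Short Proof of the Emulation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
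A short proof is given for Trimpe's bounds on the difference between a
distributed event-based estimator and the stable centralized linear observer
that it emulates. The assumptions are the original ones: all agents know the
input, the disturbances on their estimates are bounded, and either the
switching modes have a common quadratic Lyapunov function or the estimates are
averaged periodically. Process and measurement noise are arbitrary. The proof
rests on the fact that all agents apply the same affine map at each step.
The Lyapunov case then follows from the triangle inequality and a geometric
series, with the original constants and without input-to-state stability
theory. The averaging case follows from the same inequality by counting each
reset as a bounded disturbance, which also makes its bound explicit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sensor on a shared network gains little by sending a value that the
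receivers can already predict. In event-based state estimation (EBSE), it
therefore stays silent until its prediction error reaches a threshold. This
saves bandwidth, but it turns a linear observer into a switched system whose
switching depends on the data. When there are several sensors, each one also
decides on the basis of its own, slightly different estimate.

Trimpe \cite{Tr17} showed that such a scheme can stay within a bounded distance
of a stable centralized observer, provided that the input is known and the
disturbances on the agents' estimates are bounded. His main result
\cite[Thm.~2]{Tr17} gives an explicit bound when the switching modes have a
common quadratic Lyapunov function. Its companion \cite[Thm.~3]{Tr17} replaces
this condition by periodic averaging of the estimates and asserts boundedness.

This article proves both results with one argument. We estimate how far a
single step of an agent is from a single step of the centralized observer
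started at the same point. Silent sensors, disturbances, and resets all enter
through this one quantity. Under the standing assumptions just named, the
contributions are as follows:
\begin{enumerate}
\item A self-contained proof of \cite[Thm.~2]{Tr17}, with the same Lyapunov
condition and the same constants (Lemma~\ref{lem:agree} and
Theorem~\ref{thm:main}).
\item A reduction of periodic averaging to the case without resets, which
proves \cite[Thm.~3]{Tr17} with an explicit bound (Theorem~\ref{thm:reset}).
\item A converse for positive thresholds, unrestricted measurement noise, and
no resets: boundedness can be guaranteed only if the modes are strict
contractions in a common norm (Proposition~\ref{prop:converse}).
\end{enumerate}
The proofs of (i) and (ii) do not use (iii) or any cited result. The two
remaining theorems of \cite{Tr17}, for a single perfect link and for the closed
loop with bounded noise, follow as corollaries.

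\subsection{Related work}

The architecture goes back to Trimpe and D'Andrea \cite{TrDAn11}, and its
analysis was developed in \cite{Tr14,Tr15,Tr17}. Periodic resets were
introduced in \cite{Tr14}. Comparing an event-based system with a reference
design is also the approach of Lunze and Lehmann \cite{LuLe10} for control and
of Petri \emph{et al.}\ \cite{Pe21} for continuous-time observers.

The closest proofs are those of \cite{Tr17} and of Muehlebach and Trimpe
\cite{MuTr18}, and we know of no simpler ones. The proof of
\cite[Thm.~2]{Tr17} expands two error recursions. For the inter-agent error, it
then refers to an input-to-state stability (ISS) argument in \cite{MuTr15}.
The journal version of that argument \cite[Thm.~V.1, Cor.~V.2]{MuTr18} treats a
variant of the scheme in which inputs are not exchanged. It expands the
increment of a quadratic form, completes a square with an auxiliary parameter,
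tunes that parameter, and returns to norms through eigenvalue bounds and square
roots. Here, these steps are replaced by one triangle inequality,
\eqref{eq:step}.

For \cite[Thm.~3]{Tr17}, the original proof starts afresh. It introduces an
average estimator and two further error variables, derives a recursion for each
of the three, and verifies that resets preserve the average. We need none of
these objects.

Two features of the earlier proofs are retained: the inter-agent error is
bounded first (see also \cite[Lemma~V.4]{MuTr18}), and the perturbation is split
into the three terms that appear in the statement of \cite[Thm.~2]{Tr17}. The
general tools are classical. Common contraction norms for sets of matrices go
back to Rota and Strang \cite{RoSt60}, and reading a quadratic Lyapunov
condition as such a norm is standard \cite{Ju09}. So is controlling an inexact
iteration by its one-step errors \cite{Os67}.

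\subsection{Notation}

We mostly keep the symbols of \cite{Tr17}. Throughout, $\|\cdot\|$ is a fixed
H\"older norm, for example the Euclidean one, or the matrix norm it induces.
For a sequence, $\|z\|_\infty:=\sup_k\|z(k)\|$. Tuples stand for stacked
vectors. The definition of a H\"older norm gives
\begin{equation}
\|s_\ell\|\le\delta_\ell\ \text{ for all }\ell
\quad\Longrightarrow\quad
\|(s_1,s_2,\dots)\|\le\|(\delta_1,\delta_2,\dots)\| .
\label{eq:stack}
\end{equation}
A square matrix is \emph{stable} if its spectral radius is below one.

\section{Problem statement: emulating a centralized observer}
\label{sec:problem}

This section recalls the model of \cite{Tr17}.

\subsection{Networked dynamic system}

The process and its sensors obey
\begin{align}
x(k)&=Ax(k-1)+Bu(k-1)+v(k-1), \label{eq:x}\\
y_\ell(k)&=C_\ell x(k)+w_\ell(k),\qquad \ell\in S:=\{1,\dots,\Nsens\},
\label{eq:y}
\end{align}
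where $x(k)\in\R^n$ and $y_\ell(k)\in\R^{p_\ell}$ with $p_\ell\ge1$. Stacking
over $\ell$ gives $y=Cx+w$. The noise sequences $v$ and $w$ are arbitrary.
A bus connects $N=\Nsens+\Nest$ agents, of which the first $\Nsens$ are the
sensors.

\subsection{Reference design}

The centralized observer has gain $L=[L_1,\dots,L_{\Nsens}]$ and uses every
measurement:
\begin{align}
\xc(k|k-1)&=A\xc(k-1)+Bu(k-1), \label{eq:c1}\\
\xc(k)&=\xc(k|k-1)+\sum_{\ell\in S}L_\ell\big(y_\ell(k)-C_\ell\xc(k|k-1)\big).
\label{eq:c2}
\end{align}
When $(I-LC)A$ is stable, we fix any $\mc>0$ and $\rc\in[0,1)$ with
\begin{equation}
\|((I-LC)A)^k\|\le\mc\rc^k\qquad\text{for all }k\ge0 .
\label{eq:decay}
\end{equation}

\subsection{Event trigger and state estimator}

Let $\delta=(\delta_1,\dots,\delta_{\Nsens})$ be nonnegative thresholds. At
time $k\ge1$, every agent $i$ predicts, the sensors in $I(k)$ broadcast their
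measurements, and every agent updates:
\begin{align}
\hat x_i(k|k-1)&=A\hat x_i(k-1)+Bu(k-1), \label{eq:predict}\\
I(k)&=\{\ell\in S:\|y_\ell(k)-C_\ell\hat x_\ell(k|k-1)\|\ge\delta_\ell\},
\label{eq:trigger}\\
\hat x_i(k)&=\hat x_i(k|k-1)
+\sum_{\ell\in I(k)}L_\ell\big(y_\ell(k)-C_\ell\hat x_i(k|k-1)\big)+d_i(k).
\label{eq:update}
\end{align}
The initial estimates are arbitrary, and $d_i$ represents errors in computation
or communication.

\begin{assum}\label{ass:u}
Every agent has access to $u$, as \eqref{eq:predict} requires.
\end{assum}
\begin{assum}\label{ass:d}
There are finite constants $d_i^{\max}$ with $\|d_i\|_\infty\le d_i^{\max}$.
\end{assum}

\subsection{Problem statement}

We write $e_i:=\xc-\hat x_i$ for the difference to the centralized estimate and
$e_{ij}:=\hat x_i-\hat x_j$ for the inter-agent error.

\begin{problem}
Find a bound on $\|e_i\|_\infty$ that does not depend on $u$, $v$, or $w$.
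\end{problem}

\section{Stability analysis}
\label{sec:analysis}

Fix a time $k$, which we suppress in the next two definitions. For a previous
estimate $z\in\R^n$ and a set of sensors $J\subseteq S$, the innovations and the
updated estimate are
\[
r_\ell(z):=y_\ell(k)-C_\ell\big(Az+Bu(k-1)\big),\qquad
\Phi_J(z):=Az+Bu(k-1)+\sum_{\ell\in J}L_\ell r_\ell(z).
\]
The map $\Phi_J$ is affine, with linear part
\[
\At_J:=\Big(I-\sum_{\ell\in J}L_\ell C_\ell\Big)A .
\]
In particular, $\At_S=(I-LC)A$. The estimators of Section~\ref{sec:problem} now
read
\begin{equation}
\xc(k)=\Phi_S\big(\xc(k-1)\big),\qquad
\hat x_i(k)=\Phi_{I(k)}\big(\hat x_i(k-1)\big)+d_i(k).
\label{eq:maps}
\end{equation}

\subsection{Inter-agent error}

Let $|\cdot|$ be a norm on $\R^n$, scaled so that $\|z\|\le|z|$ for all $z$.
Using the same symbol for the induced matrix norm, put
\begin{equation}
\lambda:=\max_{J\subseteq S}|\At_J|,\qquad
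D:=\max_{i,j}|e_{ij}(0)|,\qquad
\Delta:=\sup_{i,j,k}|d_i(k)-d_j(k)| .
\label{eq:constants}
\end{equation}
Assumption~\ref{ass:d} makes $\Delta$ finite. All agents apply the same map in
\eqref{eq:maps}, so
\begin{equation}
|e_{ij}(k)|=\big|\At_{I(k)}e_{ij}(k-1)+d_i(k)-d_j(k)\big|
\le\lambda\,|e_{ij}(k-1)|+\Delta .
\label{eq:step}
\end{equation}

\begin{lemma}\label{lem:agree}
Suppose that Assumptions~\ref{ass:u} and \ref{ass:d} hold and that some positive
definite $P$ satisfies
\begin{equation}
\At_J^{\mathsf T}P\At_J-P<0\qquad\text{for all }J\subseteq S .
\label{eq:LMI}
\end{equation}
Take $|z|$ proportional to $(z^{\mathsf T}Pz)^{1/2}$. Then $\lambda<1$, and
$\|e_{ij}\|_\infty\le\emax:=\max\{D,\Delta/(1-\lambda)\}$ for all $i,j$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:LMI} says that $|\At_Jz|<1$ whenever $|z|=1$. The unit
sphere is compact and there are finitely many $J$, so $\lambda<1$. Since
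$D\le\emax$ and $\lambda\emax+\Delta\le\emax$, induction with \eqref{eq:step}
gives $|e_{ij}(k)|\le\emax$ for all $k$.
\end{proof}

\subsection{Difference to centralized estimator}

The next statement contains \cite[Thm.~2]{Tr17}.

\begin{theorem}\label{thm:main}
Consider the EBSE \eqref{eq:predict}--\eqref{eq:update} under
Assumptions~\ref{ass:u} and \ref{ass:d}, with $(I-LC)A$ stable. Let $\emax$ be
any number with $\|e_{ij}\|_\infty\le\emax$ for all $i,j$. Such a number exists
if \eqref{eq:LMI} holds for a positive definite $P$. Then every agent satisfies
\begin{equation}
\|e_i\|_\infty\le\mc\|e_i(0)\|
+\frac{\mc}{1-\rc}\big(\|L\|\|\delta\|+d_i^{\max}+\bar m\Nsens\emax\big),
\label{eq:main}
\end{equation}
where $\bar m:=\max_{\ell\in S}\|L_\ell C_\ell A\|$.
\end{theorem}

\begin{proof}
Existence of $\emax$ under \eqref{eq:LMI} is Lemma~\ref{lem:agree}. Write
$z_j:=\hat x_j(k-1)$. Agent $i$ misses the centralized step from $z_i$ by
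\[
\eta_i(k):=\Phi_S(z_i)-\hat x_i(k)
=\sum_{\ell\in S\setminus I(k)}L_\ell r_\ell(z_i)-d_i(k).
\]
Replacing $r_\ell(z_i)$ by $r_\ell(z_\ell)$ changes each summand by
$L_\ell C_\ell A(z_i-z_\ell)$, which has norm at most $\bar m\emax$. After the
replacement, the sum has norm at most $\|L\|\|\delta\|$. This follows from
\eqref{eq:stack}, with zero blocks for $\ell\in I(k)$, because every silent
sensor has $\|r_\ell(z_\ell)\|<\delta_\ell$. Hence
\[
\|\eta_i(k)\|\le\|L\|\|\delta\|+d_i^{\max}+\bar m\Nsens\emax .
\]
Since $\Phi_S$ has linear part $\At_S$,
\[
e_i(k)=\At_Se_i(k-1)+\eta_i(k)
=\At_S^{\,k}e_i(0)+\sum_{t=0}^{k-1}\At_S^{\,t}\,\eta_i(k-t).
\]
Apply \eqref{eq:decay} and sum the geometric series.
\end{proof}

The ideal case needs no Lyapunov condition. For $\Nsens=\Nest=1$, the following
is \cite[Thm.~1]{Tr17}.

\begin{corollary}
Suppose that Assumption~\ref{ass:u} holds, $(I-LC)A$ is stable, all $d_i$
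vanish, and all agents have the same initial estimate. Then
$\|e_i\|_\infty\le\mc\|e_i(0)\|+\mc\|L\|\|\delta\|/(1-\rc)$.
\end{corollary}

\begin{proof}
Here $D=\Delta=0$, so \eqref{eq:step} allows $\emax=0$ in \eqref{eq:main},
whatever the value of $\lambda$.
\end{proof}

\subsection{Synchronous estimator resets}

Taking $J=\emptyset$ shows that \eqref{eq:LMI} fails for unstable $A$. The
remedy in \cite{Tr14,Tr17} is to average the estimates every $K$ steps, for a
fixed integer $K\ge1$. Let $\hat x_i(k-)$ be the value produced by
\eqref{eq:update}, and set
\begin{equation}
\hat x_i(k)=
\begin{cases}
\frac1N\sum_{j=1}^N\hat x_j(k-) & \text{if }k\in\{K,2K,\dots\},\\[2pt]
\hat x_i(k-) & \text{otherwise.}
\end{cases}
\label{eq:reset}
\end{equation}
(The factor $1/N$ is missing from Eq.~(38) in the arXiv version of \cite{Tr17},
but its text and proof use the average.) A reset moves an agent no farther than
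the agents are apart, so it can be counted as part of $d_i$. This gives
\cite[Thm.~3]{Tr17} in quantitative form.

\begin{theorem}\label{thm:reset}
Consider the EBSE \eqref{eq:predict}--\eqref{eq:update} with resets
\eqref{eq:reset}, under Assumptions~\ref{ass:u} and \ref{ass:d}, with $(I-LC)A$
stable. Take $|\cdot|=\|\cdot\|$ in \eqref{eq:constants} and put
$E:=\max\{1,\lambda\}^K(D+K\Delta)$. Then
\[
\|e_i\|_\infty\le\mc\|e_i(0)\|
+\frac{\mc}{1-\rc}\big(\|L\|\|\delta\|+d_i^{\max}+(\bar m\Nsens+1)E\big).
\]
\end{theorem}

\begin{proof}
The inter-agent errors have norm at most $D$ initially and vanish after each
reset. At most $K$ applications of \eqref{eq:step} therefore bound them by $E$
at all times, including just before a reset. A reset adds
$\frac1N\sum_j(\hat x_j(k-)-\hat x_i(k-))$ to the estimate of agent $i$, and
this vector has norm at most $E$. Include it in $d_i(k)$. The trajectory then
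solves \eqref{eq:predict}--\eqref{eq:update} without resets, so
Theorem~\ref{thm:main} applies with $\emax=E$ and with $d_i^{\max}+E$ in place
of $d_i^{\max}$.
\end{proof}

\begin{remark}
The proof is unchanged if the common reset value is any convex combination of
the $\hat x_j(k-)$, with weights that may vary between resets. For example, all
agents may adopt the estimate of one agent, which takes one broadcast instead
of $N$.
\end{remark}

\subsection{Necessity of a common contraction norm}

The proofs of the emulation bounds are now complete. They use \eqref{eq:LMI}
only to obtain a norm with $\lambda<1$, and any such norm serves equally well.
We add that this weaker hypothesis cannot be dropped. The first paragraph of the
proof is a standard argument on matrix products \cite{RoSt60,DaLa92,Ju09}, and
the second uses the usual resonant input.

\begin{proposition}\label{prop:converse}
Consider \eqref{eq:predict}--\eqref{eq:update} without resets, with $N\ge2$ and
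all $\delta_\ell>0$. Suppose that no norm on $\R^n$ has $\lambda<1$. Then, for
every $\varepsilon>0$, there are initial estimates, a possibly unbounded noise
$w$, and disturbances with $\|d_i\|_\infty\le\varepsilon$ such that $e_1$ or
$e_2$ is unbounded.
\end{proposition}

\begin{proof}
There is a sequence $J_1,J_2,\dots$ whose products
$\Pi_k:=\At_{J_k}\cdots\At_{J_1}$ all have $\|\Pi_k\|\ge1$. Otherwise, K\"onig's
lemma gives a $T$ such that every sequence of length $T$ has a nonempty initial
segment whose product has norm below one. Choose $\gamma\in(0,1)$ so that
$\gamma^T$ bounds these finitely many norms. Splitting off such segments until
fewer than $T$ factors remain shows that every product $\Pi$ of $t$ factors has
$\|\Pi\|\le c\gamma^t$, for a fixed $c$. Then
$|z|:=\sup\gamma^{-t}\|\Pi z\|$, taken over all products of $t\ge0$ factors, is
a norm with $\lambda\le\gamma$. This contradicts the hypothesis.

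Hence $z_k:=\Pi_kz_0$ does not tend to zero for some $z_0$. At each time $k$,
choose $w_\ell(k)$ so that the innovation in \eqref{eq:trigger} has norm
$\delta_\ell$ for $\ell\in J_k$ and is zero otherwise. This forces $I(k)=J_k$.
Put $\alpha:=\varepsilon/\sup_k\|z_k\|$, with $\alpha=0$ if the supremum is
infinite. Take $e_{12}(0)=z_0$, $d_1(k)=\alpha z_k$, and $d_i=0$ for $i>1$.
Induction with \eqref{eq:maps} gives
$e_2(k)-e_1(k)=e_{12}(k)=(1+\alpha k)z_k$, which is unbounded both when
$\alpha=0$ and when $\alpha>0$.
\end{proof}

\section{Distributed control}
\label{sec:control}

The bounds in Theorems~\ref{thm:main} and \ref{thm:reset} hold for every input
sequence, so they also hold under feedback. Partition $u$, the columns of $B$,
and the rows of a gain $F$ among the $\Nest$ estimator agents, and let
\begin{equation}
u_i(k)=F_i\,\hat x_{i+\Nsens}(k),\qquad i=1,\dots,\Nest .
\label{eq:feedback}
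\end{equation}
For completeness, we deduce \cite[Thm.~4]{Tr17} in the same way as is done
there.

\begin{corollary}
Suppose that Assumptions~\ref{ass:u} and \ref{ass:d} hold, $(I-LC)A$ and $A+BF$
are stable, and $v$ and $w$ are bounded. If \eqref{eq:LMI} holds for a positive
definite $P$, or if the resets \eqref{eq:reset} are used, then $x$ is bounded
under \eqref{eq:feedback}.
\end{corollary}

\begin{proof}
With $\ec:=x-\xc$, we have
\begin{align*}
\ec(k)&=(I-LC)A\,\ec(k-1)+(I-LC)v(k-1)-Lw(k),\\
x(k)&=(A+BF)x(k-1)
-\sum_{i=1}^{\Nest}B_iF_i\big(\ec(k-1)+e_{i+\Nsens}(k-1)\big)+v(k-1).
\end{align*}
All $e_i$ are bounded by Theorem~\ref{thm:main} or \ref{thm:reset}. Both
recursions have a stable matrix, so a geometric series bounds first $\ec$ and
then $x$.
\end{proof}

\section{Concluding remarks}

The emulation bounds of \cite{Tr17} come from two facts. Agents that apply the
same affine map stay close to each other if the modes contract a common norm or
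the estimates are reset periodically. While they stay close, the silence of a
sensor shows that its innovation is small for every agent, so each agent
performs the centralized step up to a bounded error. A reset only adds to that
error and needs no dynamics of its own.

As in \cite{Tr17}, the disturbances $d_i$ must be bounded, which need not be
the case for packet drops. Proposition~\ref{prop:converse} relies on a free
choice of the measurement noise and makes no claim for noise below a prescribed
level.

\end{document}
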